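# Sharp Efficiency Guarantees for Cost Sharing in Carbon Emission Reduction Supply Chains of Any Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential game studies of low-carbon supply chains usually solve a small parametric model and find that Stackelberg cost sharing lies between decentralized and centralized decision-making. We determine how far below the centralized optimum it can fall. Any number of members invest in a single, possibly noisy, level of emission reduction. Revenues increase with this level, and effort costs are convex. Each effort can be co-financed by all the other members, who are arranged in $\ell$ branches. Within a branch, each member voluntarily reimburses a share of the previous member's outlay. We prove that every feedback Stackelberg equilibrium with continuously differentiable values and locally bounded efforts earns, from every initial state, at least the centralized optimum with effort costs multiplied by $\ell+1$. This factor is optimal for every such arrangement and does not depend on the lengths of the branches. A single line of contracts therefore has factor 2, however long it is, and at most $4/3$ under uncapped quadratic costs. Without cost sharing, no finite factor is valid. With noise and bounded efforts, equilibria exist under public randomization. For the farmer–retailer model of carbon sink trading, we obtain explicit factors valid at every carbon price when the shared cost is the additional cost net of carbon revenue.

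## 1 Introduction

Agricultural carbon sinks are created on farms, but the returns from a low-carbon product accrue to everyone who processes, transports and sells it. Carbon sink trading pays the farmer for part of this benefit. The rest is an externality inside the supply chain. The standard remedy is a cost-sharing contract, in which one member announces the fraction of another member's abatement cost that it will pay.

Meng, Cheng, Pu and Li [1] identify the mismatch between who pays and who gains as the main barrier to emission reduction in such chains. They study a differential game between one farmer and one retailer. For one set of parameters, they find numerically that cost sharing outperforms decentralized decisions and, in the long run, falls short of centralized decisions.

This leaves open whether cost sharing removes the barrier in general, and there are reasons for doubt. A sponsor must also subsidize effort that would have been made anyway, so it offers too little. A real chain has many tiers, and such distortions might compound as price markups do. In a dynamic game, a member may also hold back today to attract a larger subsidy tomorrow.

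This paper shows that these effects together are bounded by a constant. We consider one common state, revenues that increase with it, convex costs, and equilibria with continuously differentiable values and locally bounded efforts. If the other members co-finance each effort through $\ell$ branches of nested contracts, **every such equilibrium is at least as profitable as a centralized chain whose effort costs are $\ell+1$ times as large** (Proposition 4). The factor is exact (Proposition 5): a new branch raises it by one, while lengthening a branch leaves it unchanged.

For $N$ members, the factor is therefore 2 if the sponsors form one line and $N$ if they all subsidize the abating member directly. A serial chain in which only neighbours contract has factor 2 for its two end members and 3 for the others. The proof does not solve the game, and it needs no symmetry, no concavity of revenues and no linear-quadratic structure.

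### 1.1 Related work

Dynamic cost sharing was developed for cooperative advertising by Jørgensen et al. [2] and He et al. [3]. Zhang et al. [4] considered two-way subsidies, Ezimadu [5] treated a three-level channel, and Meng et al. [1] added carbon sink trading. These works compute equilibria for particular functional forms. The two-member quadratic subsidy formula in Appendix F is standard in this literature. We use the usual feedback Stackelberg concept [6].

For price-only contracts, successive tiers compound the loss. This is Spengler's double marginalization [7], and Perakis and Roels [8] quantified its worst case. For differential games, Başar and Zhu [9] bounded the price of anarchy in scalar linear-quadratic models. A sharp ratio $n^2/(2n-1)$ is reported in [10] for the constant equilibrium of an $n$-player pollution game. Zhang et al. [11] gave smoothness bounds for Markov games with decoupled dynamics. The idea of comparing an equilibrium with a handicapped optimum is borrowed from Roughgarden and Tardos [12].

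Under complete information, other mechanisms can reach full efficiency in static problems. Examples are Varian's subsidy-setting games [13], which yield Lindahl allocations, and the mechanism of Echenique and Núñez [14], in which each proposer prices every outcome. We instead evaluate the contract used in the supply chain literature, in which a leader names one percentage. Our proof uses Lindahl's benefit-proportional shares as a deviation, and it removes movers recursively, as does [14]. To our knowledge, no guarantee independent of chain length, dynamics and technology was known for this contract.

### 1.2 Organization

Section 2 sets out the model. Section 3 treats the decentralized, Stackelberg and centralized models and states the main result. Section 4 applies it to carbon sink trading, and Section 5 concludes. The proofs are in the appendices.

## 2 Problem Description and Assumptions

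### 2.1 Description of the problem

A supply chain has members $1,\dots,N$. All of them profit from the emission reduction level $H$ of their product, and each may spend money to raise it. At every instant, members offer to reimburse one another. For example, a processor may pay 60% of a farmer's cost while a retailer pays half of the processor's outlay. Each percentage is chosen selfishly by the member who pays it. Information is complete, and profits are discounted at rate $\rho>0$.

### 2.2 Problem assumptions

**Assumption 1.** If member $k$ abates at rate $q_k$, then
$$dH=\Big(b(H)+\sum_kq_k\Big)dt+\sigma(H)\,dB_t,\tag{1}$$
where $b$ and $\sigma$ are Lipschitz and $B$ is a Brownian motion. We treat two settings.

- *Deterministic:* $\sigma\equiv0$, $H\in[0,\infty)$ and $b(0)\ge0$.
- *Stochastic:* $\sigma>0$, and $H$ is reflected at the ends of a bounded interval $[0,\bar H]$.

**Assumption 2.** Member $i$ receives revenue at rate $\pi_i(H)\ge0$, where $\pi_i$ is continuously differentiable and $\pi_i'>0$.

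**Assumption 3.** Abatement satisfies $0\le q_k\le\bar q_k$, where the cap $\bar q_k$ may be infinite. Its cost $c_k(H,q)\ge0$ is continuous, convex in $q$, and zero at $q=0$. If $\bar q_k=\infty$, then $c_k(H,q)/q\to\infty$ as $q\to\infty$. We call the cost *quadratic* if $c_k=q^2/(2\alpha_k)$ for a constant $\alpha_k>0$.

**Assumption 4.** The effort of member $k$ is either *unshared*, so that $k$ pays for it alone, or *shared*. In the second case, all the other members are partitioned into $\ell_k$ ordered lists, called *branches*.

Label the members of a branch $1,\dots,n$, starting next to $k$. Member $j$ announces a share $x_j\in[0,1]$, with $x_j<1$ if $\bar q_k=\infty$. Let $y$ be the fraction of the cost left uncovered by earlier branches. The outlays are
$$d_1=x_1\,y\,c_k(H,q_k),\qquad d_j=x_jd_{j-1}\quad(2\le j\le n).\tag{2}$$
Member $j$ pays $P_j=d_j-d_{j+1}$ in net terms, with $d_{n+1}=0$. Member $k$ pays whatever the branches leave uncovered.

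The branches move in a fixed order, each from its outer end inwards, and then $k$ chooses $q_k$. All moves are public. With two members, this is the usual Stackelberg cost-sharing contract.

**Table 1.** Major notations

| Notation | Explanation |
|---|---|
| $H$ | Emission reduction level |
| $q_k,\ \bar q_k,\ c_k$ | Abatement of member $k$, its cap and its cost |
| $\ell_k$ | Number of branches financing effort $k$ |
| $v_i,\ S=\sum_iv_i$ | Individual and total benefit of one unit of abatement |
| $V_i,\ V=\sum_iV_i$ | Individual and total equilibrium profit |
| $V_i^0,\ V^0=\sum_iV_i^0$ | Profits if nobody ever abates |
| $V^\kappa,\ V^C$ | Centralized profit with inflated costs and with true costs |

## 3 Analysis for Differential Game Equilibrium

Given benefits $v=(v_1,\dots,v_N)$, the *stage game* $G_k(H,v)$ is the game of Assumption 4 with payoffs $u_i=v_iq_k-P_i$.

An *equilibrium* consists of discounted profit functions $V_i$ and a prescription for play at each state. For every $H$ and $k$, it prescribes a pure subgame perfect equilibrium of $G_k(H,v)$ with $v_i=V_i'(H)$, or a public lottery over such equilibria. Play is measurable in $H$, and ties may be broken arbitrarily. Writing $u_{ik}(H)$ for the expected stage payoffs, we require the following.

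**(E1)** Each $V_i$ is continuously differentiable and satisfies the Hamilton–Jacobi–Bellman equation
$$\rho V_i=\pi_i+bV_i'+\tfrac12\sigma^2V_i''+\sum_ku_{ik}.\tag{3}$$
In the deterministic setting, the second-order term is absent. In the stochastic setting, $V_i'$ is Lipschitz and vanishes at $0$ and $\bar H$, and (3) holds almost everywhere.

**(E2)** In the deterministic setting, $V_i\ge V_i^0$. A member secures this much by never paying anything.

**(E3)** Abatement is locally bounded in $H$, both in equilibrium and after one member switches to a zero share. This is automatic when the caps are finite.

For cost factors $\kappa=(\kappa_1,\dots,\kappa_N)$, the benchmark is
$$V^\kappa(H_0)=\sup_q\ \limsup_{T\to\infty}\ \mathbb E\int_0^Te^{-\rho t}\Big[\sum_i\pi_i(H)-\sum_k\kappa_kc_k(H,q_k)\Big]dt.\tag{4}$$
The supremum is over progressively measurable controls that are bounded on bounded time intervals. The value $\kappa_k=\infty$ forces $q_k=0$. The true centralized profit is $V^C=V^{(1,\dots,1)}$.

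### 3.1 Decentralized decision-making model

When no effort is shared, an equilibrium is a feedback Nash equilibrium. The mismatch between costs and benefits can then be arbitrarily damaging.

**Proposition 1.** *For every finite $\kappa\ge1$, there is a deterministic two-member game with linear revenues, quadratic costs and no sharing that has an equilibrium with $V<V^{(\kappa,\kappa)}$.*

### 3.2 Stackelberg game model

We first bound the loss at a single instant. Define
$$\gamma_0=1,\qquad\gamma_{j+1}=\gamma_j-\gamma_j^2/4.$$
Then $\gamma_1=3/4$ and $\gamma_2=39/64$. Since $1/\gamma_{j+1}=1/\gamma_j+1/(4-\gamma_j)$, we also have $1/\gamma_\ell\le1+\ell/3$.

**Proposition 2.** *Consider the stage game of a shared effort with $\ell$ branches, cost $c$ and benefits $v_i>0$. The abatement $q^*$ in any pure subgame perfect equilibrium satisfies*
$$Sq^*-c(q^*)\ \ge\ \max_q\,[\,Sq-(\ell+1)c(q)\,].\tag{5}$$
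*If $c=q^2/(2\alpha)$ and $\bar q\ge\alpha S$, then $\ell+1$ can be replaced by $1/\gamma_\ell$.*

Length does not matter for the following reason. The outermost member of a branch can offer its neighbour a share proportional to their two benefits. The neighbour then acts exactly as the two would if they merged. This merger can be repeated all the way down the branch without loss. It need not occur in equilibrium, but its availability bounds the first mover's payoff, and hence abatement, from below.

In the dynamic game, the benefits $V_i'$ are endogenous. They could conceivably be negative, for example if progress ended a subsidy. The next result rules this out and also establishes existence.

**Proposition 3.** *Let Assumptions 1–4 hold.*

*(a) In every equilibrium, each $V_i'$ is positive except at isolated points.*

*(b) In the stochastic setting, $V'$ is bounded by a constant that does not depend on the costs, the caps or the contracts. If all caps are finite, an equilibrium exists.*

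### 3.3 Centralized decision-making model

We now compare equilibria with centralized control.

**Proposition 4 (main result).** *Let Assumptions 1–4 hold. Put $\kappa_k=\ell_k+1$ for each shared effort and $\kappa_k=\infty$ for each unshared effort. Then every equilibrium satisfies*
$$V(H)\ \ge\ V^\kappa(H)\qquad\text{for all }H.\tag{6}$$
*If a shared effort has quadratic cost and $\bar q_k\ge\alpha_kV'$ everywhere, one may take $\kappa_k=1/\gamma_{\ell_k}$.*

The condition on the cap holds if $\bar q_k=\infty$. By Proposition 3(b), it also holds for every sufficiently large finite cap in the stochastic setting.

**Proposition 5.** *(a) Fix a member $k$ and any arrangement of the other members into $\ell\ge1$ branches. For every $\kappa_k<\ell+1$, inequality (6) fails for an equilibrium of some deterministic game with linear revenues in which only $k$ can abate.*

*(b) If all $N-1$ sponsors subsidize $k$ directly, then even for uncapped quadratic costs, no factor below $(N+1)^2/(4N)$ is valid in general.*

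Under diminishing returns, Proposition 4 also guarantees a fixed share of the true centralized gain.

**Corollary 1.** *In the deterministic setting, let $b$ be affine and $\sum_i\pi_i$ concave. Suppose that every effort is uncapped, has quadratic cost, and is shared through at most $\ell$ branches. Then every equilibrium satisfies*
$$V-V^0\ge\gamma_\ell\,(V^C-V^0).$$
*For any number of members, this share is $3/4$ with one branch and $39/64$ in a serial chain with contracts between neighbours.*

Under increasing returns, no positive share can be guaranteed. Take the deterministic setting with $\rho=1$ and $b=0$. Let only member 1 abate, at cost $q^2/2$, with member 2 as sponsor, and let
$$\pi_1=\tfrac{15}{128}H^2+\tfrac58H+\tfrac12,\qquad\pi_2=\tfrac3{128}H^2+\tfrac18H.$$
Then $V_1=2V_2=\frac3{16}H^2+H+1$ is an equilibrium with $q=V_1'$, by (3) and formula (13) below. The control $q=H/2$, however, yields a profit rate of at least $H^2/64$ with $H=H_0e^{t/2}$. Hence $V^C(H_0)=\infty$ for $H_0>0$. Carbon sink trading makes the farmer's revenue convex, which is why we state the main result in terms of cost factors.

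## 4 Carbon Sink Trading and Numerical Analysis

### 4.1 Impact of the contract under carbon sink trading

In the model of [1], the farmer and the retailer choose efforts $E_f$ and $E_r$, and $\dot H=\mu_fE_f+\mu_rE_r-\delta H$. Their profit rates are
$$A_fH+gHE_f-\tfrac12\lambda_fE_f^2\qquad\text{and}\qquad A_rH-\tfrac12\lambda_rE_r^2.$$
In the notation of [1], $A_f=(p_f+p_c)k_1$, $A_r=p_rk_2$ and $g=p_c\omega k_1$, where $p_c$ is the carbon sink price. We assume $A_f,A_r>0$.

Current carbon revenue alone justifies the baseline effort $gH/\lambda_f$. We restrict the farmer to efforts at or above this baseline, since less effort would lower both current profit and $H$. Put
$$q_f=\mu_f(E_f-gH/\lambda_f),\qquad q_r=\mu_rE_r.$$
The model then satisfies Assumptions 1–3 with uncapped quadratic costs and
$$b=\Big(\frac{\mu_fg}{\lambda_f}-\delta\Big)H,\qquad\pi_f=A_fH+\frac{g^2H^2}{2\lambda_f},\qquad\pi_r=A_rH,\qquad\alpha_k=\frac{\mu_k^2}{\lambda_k}.$$
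Here $c_f$ is the farmer's *additional* cost, meaning the cost of exceeding the baseline less the extra carbon revenue earned.

**Proposition 6.** *In this model, with contracts written on $c_f$ and $c_r$, every equilibrium at every carbon price satisfies $V\ge V^{(\kappa,\kappa)}$. The factor is $\kappa=(\alpha_f+\alpha_r)/\alpha^*$, with $\alpha^*$ given in Table 2. No smaller factor is valid for all $A_f,A_r>0$ and $g\ge0$.*

**Table 2.** Guarantees for one farmer and one retailer. The last column uses the values of [1], namely $\alpha_f=0.0045$ and $\alpha_r=0.00125$.

| Contract | $\alpha^*$ | $\kappa$ |
|---|---|---|
| No sharing | $\min\{\alpha_f,\ \alpha_r\}$ | 4.600 |
| Retailer shares the farmer's cost | $\min\{\alpha_f,\ (8\alpha_f+5\alpha_r)/9\}$ | 1.278 |
| Each shares the other's cost | $\min\{32\alpha_f+35\alpha_r,\ 35\alpha_f+32\alpha_r\}/36$ | 1.103 |

In the last row, $\kappa\le9/8$ for all parameter values.

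The contract in [1] reimburses the gross cost $\lambda_fE_f^2/2$, which equals $c_f$ when $g=0$. Under gross-cost sharing, the farmer's stage benefit from its own abatement becomes $V_f'+gH/\mu_f$. The same proof then shows that two-way sharing earns at least the centralized profit with $\lambda_f$ and $\lambda_r$ multiplied by $9/8$, provided that $V_f',V_r'>0$. For that contract with $g>0$, this positivity is a hypothesis, because Proposition 3(a) does not apply.

### 4.2 Impact of the number of members

Consider the linear game of Appendix A with one farmer whose benefit is 2 and whose cost is $q^2/2$. Each of the other $N-1$ members has benefit 1 and cannot abate. Table 3 gives $(V-V^0)/(V^C-V^0)$. The first row is the linear equilibrium computed in Appendix E, and the second follows from Corollary 1.

**Table 3.** Share of the centralized gain that is realized

| $N$ | 2 | 5 | 10 | 50 |
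|---|---|---|---|---|
| All subsidize the farmer directly | 0.889 | 0.556 | 0.331 | 0.077 |
| One line of contracts (lower bound) | 0.750 | 0.750 | 0.750 | 0.750 |

## 5 Conclusion

For a chain with one common state, increasing revenues and convex costs, we have determined the worst-case cost factor of voluntary cost sharing over all equilibria satisfying (E1)–(E3). There are two main conclusions.

- The factor equals the number of branches plus one. It does not depend on the number of tiers, the dynamics or the division of revenue. In the worst case, a sponsor therefore does more for the chain by reimbursing an existing sponsor than by opening a parallel contract.
- In the carbon sink model of [1], two-way sharing of additional costs loses no more than a 12.5% rise in those costs would, at any carbon price.

Several questions remain open. We have not treated contract trees that branch away from the abating member, several state variables, or deterministic equilibria with nondifferentiable values. We also do not know whether $4/3$ is the exact quadratic factor for long lines, or whether the positivity hypothesis for gross-cost contracts can be removed.

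## References

1. Meng, T., Cheng, Y., Pu, X., Li, R.: Equilibrium strategies of carbon emission reduction in agricultural product supply chain under carbon sink trading. arXiv:2407.05099 (2024)
2. Jørgensen, S., Sigué, S.P., Zaccour, G.: Dynamic cooperative advertising in a channel. J. Retailing 76, 71–92 (2000)
3. He, X., Prasad, A., Sethi, S.P.: Cooperative advertising and pricing in a dynamic stochastic supply chain: feedback Stackelberg strategies. Prod. Oper. Manag. 18, 78–94 (2009)
4. Zhang, J., Gou, Q., Liang, L., Huang, Z.: Supply chain coordination through cooperative advertising with reference price effect. Omega 41, 345–353 (2013)
5. Ezimadu, P.E.: Modelling cooperative advertising decisions in a manufacturer-distributor-retailer supply chain using game theory. Yugosl. J. Oper. Res., doi:10.2298/YJOR181115001E
6. Bensoussan, A., Chen, S., Chutani, A., Sethi, S.P., Siu, C.C., Yam, S.C.P.: Feedback Stackelberg–Nash equilibria in mixed leadership games with an application to cooperative advertising. SIAM J. Control Optim. 57, 3413–3444 (2019)
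7. Spengler, J.J.: Vertical integration and antitrust policy. J. Polit. Econ. 58, 347–352 (1950)
8. Perakis, G., Roels, G.: The price of anarchy in supply chains: quantifying the efficiency of price-only contracts. Manag. Sci. 53, 1249–1268 (2007)
9. Başar, T., Zhu, Q.: Prices of anarchy, information, and cooperation in differential games. Dyn. Games Appl. 1, 50–73 (2011)
10. LoopGT: a discovery loop for game theory research. arXiv:2612.20956 (2026)
11. Zhang, R., Zhang, Y., Konda, R., Ferguson, B., Marden, J., Li, N.: Markov games with decoupled dynamics: price of anarchy and sample complexity. arXiv:2304.03840 (2023)
12. Roughgarden, T., Tardos, É.: How bad is selfish routing? J. ACM 49, 236–259 (2002)
13. Varian, H.R.: Sequential contributions to public goods. J. Public Econ. 53, 165–186 (1994)
14. Echenique, F., Núñez, M.: Price & Choose. arXiv:2212.05650 (2022)
15. Harris, C.: Existence and characterization of perfect equilibrium in games of perfect information. Econometrica 53, 613–628 (1985)

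## Appendix A: Proof of Proposition 1

Any stage game with positive benefits can be embedded in a deterministic *linear game*. Fix $\delta>0$ and take $b=-\delta H$ and $\pi_i=(\rho+\delta)v_iH$. Give all members except the abating one the cap zero.

Let $u_i\ge0$ be the payoffs of a stage equilibrium with abatement $q^*$. Repeating it forever yields $V_i=v_iH+u_i/\rho$. These functions satisfy (E1)–(E3), since $V_i^0=v_iH$. Comparing with a constant control $q$ in (4), where the abating member has factor $\kappa$, gives
$$V^\kappa-V\ \ge\ \frac{[Sq-\kappa c(q)]-[Sq^*-c(q^*)]}{\rho}.\tag{7}$$

Now let member 1 abate at the unshared cost $q^2/2$, with $v=(\varepsilon,1-\varepsilon)$. Then $q^*=\varepsilon$ and the stage surplus is less than $\varepsilon$. The choice $q=1/\kappa$ gives $Sq-\kappa c(q)=1/(2\kappa)$. So (7) is positive for small $\varepsilon$. ∎

## Appendix B: Proof of Proposition 2

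**Step 1: an auxiliary sequence.** Put $F_S(q)=q-c(q)/S$, and let $q^\circ(S)$ be its largest maximizer. Define
$$z_0(S)=\max_qF_S(q),\qquad z_j(S)=\max_{0\le q\le z_{j-1}(S)}F_S(q).$$
Since $F_S(0)=0$ and $F_S(q)\le q$, we have $0\le z_j\le z_{j-1}\le q^\circ$. The concave function $F_S$ is nondecreasing on $[0,q^\circ]$, so $z_j=F_S(z_{j-1})$. Note also that $c$ is nondecreasing. We need three facts.

First, for every feasible $q$,
$$z_j(S)\ge q-(j+1)c(q)/S.\tag{8}$$
This is immediate if $j=0$ or $q\le z_{j-1}$. Otherwise $z_j=z_{j-1}-c(z_{j-1})/S\ge z_{j-1}-c(q)/S$, and induction on $j$ applies.

Second, the quantity
$$L_\ell(S):=S\,[z_0(S)-z_\ell(S)]=\sum_{j<\ell}c(z_j(S))\tag{9}$$
is nondecreasing in both $\ell$ and $S$. Indeed, $F_S$ is nondecreasing in $S$, and hence so is each $z_j(S)$, by induction on $j$.

Third, if $0<\tilde S\le S$ and $q\ge q^\circ(S)$, then
$$S\,[z_0(S)-F_S(q)]\le\tilde S\,[z_0(\tilde S)-F_{\tilde S}(q)].\tag{10}$$
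To see this, write $q^\circ=q^\circ(S)$. The left side is $c(q)-c(q^\circ)-S(q-q^\circ)$. The right side is at least $c(q)-c(q^\circ)-\tilde S(q-q^\circ)$.

**Step 2: the induction.** We prove two claims for all positive benefits and all pure subgame perfect equilibria, by induction on the number of members.

- **(A)** If $\ell\ge1$, the first mover's payoff divided by its benefit is at least $z_{\ell-1}(S)$.
- **(B)** $F_S(q^*)\ge z_\ell(S)$.

With one member, $\ell=0$ and that member maximizes $F_S$, so (B) holds.

Otherwise, label the branch that moves first $1,\dots,n$ from the inside, so that member $n$ is the first mover. Put
$$T_0=S,\qquad T_j=v_j+\dots+v_n,\qquad\xi_j=T_j/T_{j-1}<1\quad(1\le j\le n).$$

Suppose that members $n,\dots,j$ have moved and that $x_j<1$. Up to positive rescaling of payoffs, the subgame is a stage game with fewer members and the same cost $c$. There are two cases.

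- If $j\ge2$, member $j-1$ receives $v_{j-1}q-(1-x_j)d_{j-1}$. It therefore acts as the outer end of the branch, with benefit $v_{j-1}/(1-x_j)$. There are still $\ell$ branches, and the total benefit is $\tilde S=S-T_{j-1}+v_{j-1}/(1-x_j)$.
- If $j=1$, all remaining payments are multiplied by $1-x_1$. This is equivalent to dividing all remaining benefits by $1-x_1$. There are $\ell-1$ branches, and $\tilde S=(S-T_1)/(1-x_1)$.

In both cases, $\tilde S\le S$ if $x_j\le\xi_j$, and $\tilde S=S$ if $x_j=\xi_j$. The original equilibrium restricts to an equilibrium of this reduced game.

*Proof of (A).* Let member $n$ deviate to $x_n=\xi_n$, so that $\tilde S=S$.

If $n\ge2$, its payoff per unit of benefit is
$$q-\xi_nd_{n-1}/v_n=q-d_{n-1}/T_{n-1}.$$
This is exactly the payoff per unit of benefit of member $n-1$, who moves first in the reduced game with benefit $T_{n-1}$. By (A) for that game, it is at least $z_{\ell-1}(S)$.

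If $n=1$, its payoff per unit of benefit is $q-\xi_1c(q)/v_1=F_S(q)$. By (B) for the reduced game, which has $\ell-1$ branches, this is again at least $z_{\ell-1}(S)$.

The equilibrium payoff is at least the deviation payoff, which proves (A).

*Proof of (B).* On the equilibrium path, (A) gives
$$q^*\ge q^*-d_n/v_n\ge z_{\ell-1}(S).$$
At least one of the following cases applies.

1. $q^*\le q^\circ(S)$. Then $F_S(q^*)\ge F_S(z_{\ell-1})=z_\ell$.
2. $x_j>\xi_j$ for every $j$. Then $d_n=x_1\cdots x_n\,c(q^*)\ge(v_n/S)\,c(q^*)$. Hence $F_S(q^*)\ge q^*-d_n/v_n\ge z_{\ell-1}\ge z_\ell$.
3. $q^*>q^\circ(S)$ and $x_j\le\xi_j$ for some $j$. The reduced game after this move has $\tilde S\le S$, at most $\ell$ branches, and equilibrium abatement $q^*$. Apply (10), then (B) for the reduced game, then the monotonicity of (9):
$$S\,[z_0(S)-F_S(q^*)]\le\tilde S\,[z_0(\tilde S)-F_{\tilde S}(q^*)]\le L_\ell(\tilde S)\le L_\ell(S).$$
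By the definition of $L_\ell$, this says that $F_S(q^*)\ge z_\ell(S)$.

**Step 3: conclusion.** Claim (B) and (8) give (5). For quadratic cost with $\bar q\ge\alpha S$, we have $z_0=\alpha S/2$. The recursion $z_j=F_S(z_{j-1})$ then gives $z_j=\gamma_j\alpha S/2$. Therefore
$$Sq^*-c(q^*)\ge\gamma_\ell\alpha S^2/2=\max_q\,[Sq-c(q)/\gamma_\ell].\qquad∎$$

## Appendix C: Proof of Proposition 3

**(a)** Payments are nonnegative, and every member can choose to pay nothing. By (E3), there is thus a locally bounded $K(H)$ such that $\sum_ku_{ik}$ lies between $0$ and $KV_i'$, whatever the sign of $V_i'$. So (3) can be written as
$$\rho V_i=\pi_i+(b+a_i)V_i'+\tfrac12\sigma^2V_i'',\tag{11}$$
where $a_i\ge0$ is measurable and locally bounded. Put $\varphi=\rho V_i-\pi_i$. This function is continuously differentiable, and $\varphi'<0$ wherever $V_i'\le0$.

*Stochastic setting.* Let $m(H)=\exp\int_0^H2(b+a_i)/\sigma^2$ and $w=mV_i'$. Then $w(0)=w(\bar H)=0$, and (11) gives $w'=2m\varphi/\sigma^2$. The right side is continuous, so this identity holds everywhere.

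Suppose that $w\le0$ at an interior point. Then $w$ has an interior global minimum $H_1$ with $w(H_1)\le0$. There $\varphi(H_1)=0$ and $\varphi'(H_1)<0$. Hence $w'<0$ just to the right of $H_1$, which contradicts minimality. So $V_i'>0$ on $(0,\bar H)$.

*Deterministic setting.* Here $\varphi=(b+a_i)V_i'$. At a zero of $V_i'$, we have $\varphi=0$ and $\varphi'<0$. The zeros of $V_i'$ are therefore isolated.

Suppose that $V_i'<0$ on a maximal interval $J$ with left end $H_1$. Either $V_i'(H_1)=0$, or $H_1=0$, where $b+a_i\ge0$. In both cases $\varphi(H_1)\le0$. The function $\varphi$ strictly decreases on $J$, and it would vanish at a finite right end of $J$. Hence $J$ is unbounded, and
$$\rho V_i(H)<\rho V_i(H_1)\le\pi_i(H_1)\qquad\text{for all }H>H_1.$$

On the other hand, let $\Lambda$ be a Lipschitz constant of $b$. The path without abatement that starts at $H$ stays at or above $He^{-\Lambda t}$. By Fatou's lemma,
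$$\liminf_{H\to\infty}\rho V_i^0(H)\ge\sup\pi_i>\pi_i(H_1).$$
This contradicts (E2).

**(b)** *Bounds.* Take any solution of (11) with bounded $a_i\ge0$ and zero derivative at both ends. The argument above shows that $w>0$ in the interior, which forces $\varphi(0)\ge0\ge\varphi(\bar H)$. As $V_i$ is increasing, $0\le\rho V_i\le\pi_i(\bar H)$. Equation (11) now gives
$$\tfrac12\sigma^2V_i''\le\pi_i(\bar H)+|b|V_i'.$$
Since $V_i'(0)=0$, Gronwall's inequality bounds $V_i'$ independently of $a_i$.

*Stage equilibria.* With finite caps, each stage game has compact action sets and payoffs that are continuous in the play and in $(H,v)$. Its set of pure subgame perfect plays is nonempty and has a closed graph in $(H,v)$.

We recall the backward induction behind this (cf. [15]). A move followed by an equilibrium continuation is an equilibrium play exactly when it pays the mover at least the supremum, over all moves, of its worst equilibrium continuation payoff. This supremum is lower semicontinuous in the history and the parameters, so the graph is closed. Maximizing the mover's payoff over the compact set of moves and equilibrium continuations gives one such play.

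Let $Q=\sum_k\bar q_k$. For positive $v$, let $\mathcal B(H,v)\subset[0,Q]^N$ be the convex hull of the vectors $(\sum_ku_{ik}/v_i)_i$ that arise from stage equilibria. The correspondence $\mathcal B$ has nonempty compact convex values and a closed graph.

*Fixed point.* Let $\mathcal K$ be the set of measurable maps $a:[0,\bar H]\to[0,Q]^N$. It is convex, and it is compact and metrizable in the weak topology of $L^2$.

For $a\in\mathcal K$, the linear equation (11) has a unique solution $V_i^a$ with zero derivative at both ends. Indeed, a homogeneous solution $Y$ satisfies $(mY')'=2m\rho Y/\sigma^2$. Multiplying by $Y$ and integrating gives $Y=0$, and existence follows by linearity.

By the arguments above, $(V_i^a)'>0$ in the interior, and $V_i^a$ and its first two derivatives are bounded uniformly over $\mathcal K$. If $a^n\to a$ weakly, every $C^1$ limit point of $V_i^{a^n}$ solves the integrated form of (11) for $a$. By the Arzelà–Ascoli theorem and uniqueness, $V_i^{a^n}\to V_i^a$ in $C^1$.

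Define
$$\Gamma(a)=\Big\{\tilde a\in\mathcal K:\ \tilde a(H)\in\mathcal B\big(H,((V_i^a)'(H))_i\big)\text{ for almost all }H\Big\}.$$
This set is convex, and it is nonempty by measurable selection.

To see that $\Gamma$ has a closed graph, let $a^n\to a$ and $\tilde a^n\to\tilde a$ weakly, with $\tilde a^n\in\Gamma(a^n)$. For almost every $H$, the distance from $\tilde a^n(H)$ to the convex set $\mathcal B\big(H,((V_i^a)'(H))_i\big)$ tends to zero. By Mazur's lemma, suitable convex combinations of the tails of $(\tilde a^n)$ converge to $\tilde a$ almost everywhere. Hence $\tilde a\in\Gamma(a)$.

The Kakutani–Fan–Glicksberg theorem states that a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and nonempty convex values. So there is $a\in\Gamma(a)$. By Carathéodory's theorem and measurable selection, $a(H)$ is realized by measurable finite lotteries over stage equilibrium plays. Then (11) becomes (3), and we have an equilibrium. ∎

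## Appendix D: Proofs of Proposition 4 and Corollary 1

Consider a state at which every $V_i'$ is positive, so that $S=V'(H)$. The payments in each stage game add up to its cost. For a shared effort, Proposition 2 therefore gives
$$\sum_iu_{ik}\ge V'q_k-\kappa_kc_k(H,q_k)\qquad\text{for every feasible }q_k.$$
Lotteries preserve this inequality. For an unshared effort, every $u_{ik}$ is nonnegative.

Summing (3) over $i$ yields
$$\rho V\ \ge\ \sum_i\pi_i-\sum_k\kappa_kc_k(H,q_k)+\Big(b+\sum_kq_k\Big)V'+\tfrac12\sigma^2V''\tag{12}$$
for every vector $q$ allowed in (4), with the convention $\infty\cdot0=0$. By Proposition 3(a), inequality (12) holds almost everywhere. In the deterministic setting, it extends to every $H$ by continuity.

Fix an admissible control and apply the chain rule or Itô's formula to $e^{-\rho t}V(H_t)$. In the stochastic setting, the formula is valid because $V'$ is Lipschitz. The reflection terms vanish because $V'=0$ at both ends. The process spends no time in Lebesgue null sets because $\sigma>0$. From (12) we obtain
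$$V(H_0)\ge\mathbb E\int_0^Te^{-\rho t}\Big[\sum_i\pi_i-\sum_k\kappa_kc_k\Big]dt+e^{-\rho T}\,\mathbb EV(H_T).$$
The last term is nonnegative, by (E2) in the deterministic setting and by Appendix C in the stochastic one. Letting $T\to\infty$ and taking the supremum over controls proves (6). ∎

For Corollary 1, write $\gamma=\gamma_\ell$. Let $H^q$ be the path under a control $q$, and let $H^0$ be the path without abatement. Since $b$ is affine, the control $\gamma q$ produces the path $(1-\gamma)H^0+\gamma H^q$. By concavity, its revenue gain over $H^0$ is at least $\gamma$ times that of $q$. Its inflated cost is $c_k(\gamma q_k)/\gamma=\gamma c_k(q_k)$. Hence
$$V^{(1/\gamma,\dots,1/\gamma)}-V^0\ge\gamma\,(V^C-V^0),$$
and Proposition 4 completes the proof. ∎

## Appendix E: Proof of Proposition 5

By (7), it suffices to construct stage games.

**(a)** Choose $\tau\in(0,1)$ with $1+\ell\tau^2>\kappa_k$, and let $\varepsilon>0$ be small. Give member $k$ the benefit $2\varepsilon$. In each branch, choose any positive benefits with sum 1, so that $S=\ell+2\varepsilon$.

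Put $\bar q=1+\tau^2\varepsilon$ and
$$c(q)=\varepsilon q\quad(0\le q\le1),\qquad c(1+\tau\varepsilon X)=\varepsilon+2\tau\varepsilon^2\ln\frac1{1-X}\quad(0\le X\le\tau).$$
The marginal cost is $\varepsilon$ on the first piece and $2\varepsilon/(1-X)$ on the second, so $c$ is convex. If the branches cover a total fraction $X$ of the cost, the unique best response of member $k$ is
$$q(X)=1+\tau\varepsilon\min\{X,\tau\}.$$

A stage equilibrium exists by Appendix C. We show by backward induction over the branches that no branch adds to the covered fraction, whatever the earlier branches have done.

Suppose this holds for all later branches, and that the present branch raises the covered fraction from $X$ to $X+\eta$ with $\eta>0$. Each of its members could pay nothing and receive at least $v_iq(X)$. Their equilibrium payoffs must therefore total at least $q(X)$. But this total equals
$$q(X+\eta)-\eta\,c(q(X+\eta))\le q(X)+\tau\varepsilon\eta-\varepsilon\eta<q(X),$$
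a contradiction.

Thus $q^*=1$, and
$$[S\bar q-\kappa_kc(\bar q)]-[S-c(1)]=\varepsilon\,(1+\ell\tau^2-\kappa_k)+O(\varepsilon^2).$$
This is positive for small $\varepsilon$.

**(b)** Take $c=q^2/2$. Give member $k$ benefit 2 and every sponsor benefit 1, so that $S=N+1$. A covered fraction $X$ induces $q=2/(1-X)$.

Suppose that later sponsors add nothing. To raise abatement from $q$ to $q'>q$, a sponsor must cover the fraction $2/q-2/q'$ of the cost. Its payoff is then
$$q'-\Big(\frac2q-\frac2{q'}\Big)\frac{q'^2}2=q-\frac{(q'-q)^2}{q}<q.$$
By backward induction, nobody contributes. Hence $q^*=2$ and the surplus is $2N$. The benchmark surplus is $(N+1)^2/(2\kappa)$, which is larger whenever $\kappa<(N+1)^2/(4N)$. ∎

## Appendix F: Proof of Proposition 6

Consider one effort with cost $q^2/(2\alpha)$. Let the abating member have benefit $v_1>0$ and its partner $v_2>0$. A share $x$ induces $q=\alpha v_1/(1-x)$ and costs the partner $q^2/(2\alpha)-v_1q/2$. Maximizing the partner's payoff over $q\ge\alpha v_1$ gives
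$$q^*=\alpha\max\{v_1,\ v_2+v_1/2\}.\tag{13}$$
Without sharing, $q^*=\alpha v_1$.

Put $t=v_2/S$. The surplus is $\alpha S^2/2$ times an efficiency. This efficiency is $1-t^2$ for an unshared effort and $1-\min\{t,(1-t)/2\}^2$ for a shared one.

By Proposition 3(a), $s=V_r'/V'$ lies in $(0,1)$ except at isolated states. The farmer's effort has $t=s$ and the retailer's has $t=1-s$. The efficiencies take the following values.

| $s$ | $0$ | $1/3$ | $2/3$ | $1$ |
|---|---|---|---|---|
| Farmer's effort, unshared | 1 | 8/9 | 5/9 | 0 |
| Farmer's effort, shared | 1 | 8/9 | 35/36 | 1 |
| Retailer's effort, unshared | 0 | 5/9 | 8/9 | 1 |
| Retailer's effort, shared | 1 | 35/36 | 8/9 | 1 |

Each efficiency is concave between consecutive columns. For each contract, the sum of the two relevant efficiencies, weighted by $\alpha_f$ and $\alpha_r$, is therefore smallest at one of these four points. The minimum is the number $\alpha^*$ of Table 2.

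The total stage surplus is thus at least
$$\frac{\alpha^*S^2}2=\max_{q_f,q_r}\sum_k\Big[Sq_k-\kappa\frac{q_k^2}{2\alpha_k}\Big].$$
This gives (12), and the argument of Appendix D yields $V\ge V^{(\kappa,\kappa)}$.

For sharpness, take $g=0$. Then there is an equilibrium with constant marginal values $V_i'=A_i/(\rho+\delta)$, and $s=A_r/(A_f+A_r)$ can be any number in $(0,1)$. Choose $s$ at or near the minimizing point. The comparison with constant controls in (7), summed over the two efforts, then excludes every smaller factor. ∎
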